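# Walking Far Enough: A Sharp Constant and a Cube-Root Law for Network Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *network shuffle* model, $n$ clients pass their locally randomized reports along random walks instead of handing them to a trusted shuffler. Wu, Ohrimenko and Wirth (2022) proved that about $4.5\,\alpha^{-1}\ln n$ rounds, where $\alpha$ is the spectral gap of the network, amplify privacy as well as the shuffler does. We show how far this number of rounds can be reduced, for pure $\varepsilon_0$-local randomizers.

First, we find the best constant that can replace $4.5$ when $\alpha\to0$ and $\alpha=n^{-o(1)}$. For constant $\varepsilon_0\ge1$ and $\delta=n^{-b}$ with fixed $b\ge 1$, it is $\frac14\big(\sqrt{3/2}+\sqrt{\min\{b,3/2\}}\big)^2$. Any larger constant suffices on every graph. With any smaller one, an explicit graph loses a polynomial factor in $\varepsilon$.

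Second, we drop the spectral gap. For the same $\varepsilon_0$ and $\delta$, and up to polylogarithmic factors, $T$ rounds of the lazy walk on the worst connected graph amplify privacy like a shuffler on $\min\{n,T^{1/3}\}$ clients. For the non-lazy walk on the worst connected non-bipartite graph, the number is $\min\{n,1+\sqrt{T/n}\}$. The upper bounds follow by showing that a report hides among the clients it visits early in its walk.

## 1 Introduction

Under local differential privacy, each client randomizes its own datum and trusts nobody, at a high cost in accuracy. A shuffler that hides the origin of the reports recovers much of this cost [4, 5, 6]. Write
$$\varepsilon_{\rm sh}(K)\doteq\sqrt{e^{\varepsilon_0}\ln(1/\delta)/K}.$$
Feldman, McMillan and Talwar [3] proved that $n$ shuffled $\varepsilon_0$-private reports are $(O(\varepsilon_{\rm sh}(n)),\delta)$-differentially private whenever $\varepsilon_0\le\ln\frac{n}{16\ln(2/\delta)}$.

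**Network shuffle.** Liew et al. [2] replaced the shuffler by $T$-step random walks on the clients' communication graph. Their guarantee depends on the stationary distribution of the walk. Wu, Ohrimenko and Wirth [1] removed this dependence, obtaining $O(\varepsilon_{\rm sh}(n))$ after
$$T=\alpha^{-1}\ln\big(n^{4.5}/\varepsilon_0\big)$$
rounds. The order of this privacy bound cannot be improved, because the curator sees at least the shuffled reports. What can be improved is $T$. It still depends on the topology, since $1/\alpha$ can be of order $n^3$, and no lower bound accompanies it.

> **Research Question:** *How many rounds does network shuffling need on the worst graph with a given spectral gap, and how much privacy do $T$ rounds guarantee when nothing is known about the gap?*

**Our Contributions.** We answer both parts with lower bounds and matching upper bounds.

*A sharp constant.* Let $\delta=n^{-b}$, $e^{\varepsilon_0}=n^{\kappa+o(1)}$ and $\varepsilon_0\ge1$, for constants $b\ge1$ and $\kappa\in[0,1)$. Let $\alpha\to0$ with $\alpha=n^{-o(1)}$. We prove that the worst-case number of rounds needed to reach $O(\varepsilon_{\rm sh}(n))$ is $(c^*+o(1))\,\alpha^{-1}\ln n$, where
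$$c^*=\tfrac14\Big(\sqrt\Lambda+\sqrt{\min\{b,\Lambda\}}\Big)^2,\qquad \Lambda=\tfrac{3+\kappa}2 .\tag{1}$$
For constant $\varepsilon_0$, this is $(5+2\sqrt6)/8\approx1.24$ when $\delta=1/n$, and $3/2$ when $b\ge3/2$. Its supremum over $b$ and $\kappa$ is $2$. In this regime, then, the factor $\alpha^{-1}\ln n$ in [1] is necessary, and the constant $4.5$ can be lowered to $c^*$ and no further.

*A cube-root law.* For constant $\varepsilon_0\ge1$ and $\delta=n^{-b}$ with fixed $b\ge1$, we determine the worst-case $\varepsilon$ after $T$ rounds up to polylogarithmic factors.

| Walk | Graphs | Worst-case $\varepsilon$ |
|---|---|---|
| lazy | connected | $\tilde\Theta\big(\min\{n,T^{1/3}\}^{-1/2}\big)$ |
| simple, as in [1, 2] | connected, non-bipartite | $\tilde\Theta\big(\min\{n,1+\sqrt{T/n}\}^{-1/2}\big)$ |

Laziness therefore matters polynomially. After $n$ rounds the simple walk can still have $\varepsilon=\Omega(1)$, whereas the lazy walk has $\varepsilon=\tilde O(n^{-1/6})$ on every connected graph.

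We do not determine the sharp constant when $\alpha$ is constant or polynomially small. We also do not treat approximately private local randomizers.

**Organization.** Section 2 describes the model and Section 3 collects the tools. Section 4 proves the sharp constant, and Section 5 proves the bounds without a spectral gap. Section 6 discusses related works. The appendices prove the supporting lemmas.

## 2 Model Description

The clients are the vertices of a connected simple graph $G$ on $V=[n]$, $n\ge3$. Client $u$ holds a datum $x_u$. Two datasets are *neighboring* if they differ at one client.

**Definition 2.1 (Differential Privacy [7]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*DP* if $\Pr[\mathcal A(x)\in E]\le e^\varepsilon\Pr[\mathcal A(x')\in E]+\delta$ for all neighboring $x,x'$ and all events $E$. A map $\mathcal R$ on single data is an $\varepsilon_0$-*local randomizer* if this holds with $(\varepsilon_0,0)$ for every two inputs.

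**Network Shuffling Model.** The protocol $\mathcal A_T$ of [1, 2] has three steps.

1. Each client $u$ computes a report $\mathcal R(x_u)$, with a common randomizer and independent randomness.
2. Each report takes an independent $T$-step random walk from its owner.
3. Each client gives the curator the multiset of reports it holds.

The curator knows $G$ and sees only these multisets. The *simple* walk moves to a uniformly random neighbor. The *lazy* walk stays put with probability $1/2$ and otherwise takes a simple step.

Our lower bounds use *randomized response*, which flips an input bit with probability $f\doteq1/(e^{\varepsilon_0}+1)$. We write $\beta\doteq1-2f=\tanh(\varepsilon_0/2)$.

## 3 Preliminaries

### 3.1 Post-Processing

Post-processing preserves $(\varepsilon,\delta)$-DP [7]. The curator can simulate one more round on its own, which gives the following.

**Fact 3.1.** If $\mathcal A_T$ is $(\varepsilon,\delta)$-DP, then so is $\mathcal A_{T+1}$.

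### 3.2 Random Walk

Let $d_v$ be the degree of $v$, and let ${\rm vol}(A)=\sum_{v\in A}d_v$. The transition matrix $P$ of either walk is reversible with respect to $\pi(v)=d_v/{\rm vol}(V)\ge n^{-2}$. If its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n$, its *spectral gap* is $\min\{1-\lambda_2,1-|\lambda_n|\}$. Put
$$r^u_t(v)=\frac{P^t(u,v)}{\pi(v)},\qquad \mathcal E(g,h)=\tfrac12\sum_{v,w}\pi(v)P(v,w)\,(g(v)-g(w))(h(v)-h(w)).$$

**Fact 3.2 ([8]).** If the spectral gap is at least $\alpha$, then $\mathcal E(g,g)\ge\alpha\,{\rm Var}_\pi g$ and ${\rm Var}_\pi(P^tg)\le(1-\alpha)^{2t}\,{\rm Var}_\pi g$. Further,
$$\mathbb E_\pi(r_t^u)^2\le1+n^2(1-\alpha)^{2t},\qquad r^u_t(v)\le1+n^2(1-\alpha)^t .$$

### 3.3 Clones with Locations

We adapt the clone argument of [3] to reports that carry a location. Fix a client $u$, and let $\nu_u=P^T(u,\cdot)$. For $w\ne u$, let $\nu_w$ be a distribution with $P^T(w,\cdot)\ge\theta\nu_w$, where $\theta\in(0,1]$. Put $q=\theta e^{-\varepsilon_0}$, and consider the following experiment.

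- The set $I$ contains $u$, and contains each other client independently with probability $q$.
- Each $w\in I$ independently draws a location $X_w\sim\nu_w$.
- The list $L$ contains these locations in uniformly random order, and $j^*$ is the position of $X_u$.

Define $m_j=\Pr[j^*=j\mid I,L]$ and $S=\sum_jm_j\sigma_j$, where the $\sigma_j$ are independent uniform signs.

**Lemma 3.3.** Let $\tau=\tanh(\varepsilon/2)$. For datasets $x,x'$ that differ at $u$, and every event $E$,
$$\Pr[\mathcal A_T(x)\in E]-e^\varepsilon\Pr[\mathcal A_T(x')\in E]\le(1+e^\varepsilon)\,\mathbb E(\beta S-\tau)_+ .$$

*Proof.* Let $\mathcal R_+=(e^{\varepsilon_0}\mathcal R(x_u)-\mathcal R(x'_u))/(e^{\varepsilon_0}-1)$, and define $\mathcal R_-$ with $x_u$ and $x_u'$ exchanged. Both are probability distributions. Client $u$ samples its report from $\mathcal R_\sigma$, where the sign $\sigma$ has mean $\beta$ under $x$ and $-\beta$ under $x'$.

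For $w\neq u$, the joint law of the report and its endpoint dominates $q\cdot\frac{\mathcal R_++\mathcal R_-}2\otimes\nu_w$. Let $w$ join $I$ when it samples from this component. The output is then a post-processing, the same for $x$ and $x'$, of $I$, $L$ and the signs attached to the entries of $L$. Relative to uniform signs, this triple has density $1+\beta S$ under $x$ and $1-\beta S$ under $x'$. Finally, $1+\beta S-e^\varepsilon(1-\beta S)=(1+e^\varepsilon)(\beta S-\tau)$. ∎

## 4 Rounds Needed with a Given Spectral Gap

This section concerns the simple walk.

**Theorem 4.1 (Sharp Constant).** Fix $b\ge1$ and $\kappa\in[0,1)$. Let $\delta=n^{-b}$, let $\varepsilon_0\ge1$ satisfy $e^{\varepsilon_0}=n^{\kappa+o(1)}$, and let $\alpha\to0$ with $\alpha=n^{-o(1)}$. Let $c^*$ be as in Equation (1), and let $c$ be a constant.

1. If $c>c^*$, the following holds for all large $n$. On every graph with spectral gap at least $\alpha$, for every $\varepsilon_0$-local randomizer and every $T\ge c\,\alpha^{-1}\ln n$, the protocol $\mathcal A_T$ is $(100\,\varepsilon_{\rm sh}(n),\delta)$-DP.
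2. If $c<c^*$, there is $\eta>0$ such that the following holds for all large $n$. On some graph with spectral gap at least $\alpha$, for every $T\le c\,\alpha^{-1}\ln n$, the protocol $\mathcal A_T$ with randomized response is not $(n^\eta\varepsilon_{\rm sh}(n),\delta)$-DP.

Both parts turn on the probability that $u$'s report ends at a vertex where $r^u_T$ exceeds roughly $1/\varepsilon_{\rm sh}(n)=n^{2-\Lambda+o(1)}$. Section 4.1 bounds this probability on all graphs, and Section 4.2 constructs a graph that attains the bound. Note that $c^*>1$, and that $T=n^{o(1)}$ whenever $T=O(\alpha^{-1}\ln n)$.

### 4.1 Enough Rounds

**Basic Building Block.** The next lemma is a truncated, discrete-time form of the known $L^p$ decay implied by a spectral gap [11]. Its proof is in Appendix B.

**Lemma 4.2.** Suppose the spectral gap is at least $\alpha$. For $p>1$, every integer $t\ge1$ and every $M\ge6\sqrt t\ln n$,
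$$\mathbb E_\pi\big[r_t^u\mathbf 1\{r_t^u>M\}\big]\le(6\sqrt t)^p\Big(\frac{n^2}M\Big)^{p-1}\exp\Big(-\frac{4(p-1)}p\Big(1-\frac1{\ln n}\Big)\alpha t\Big).$$

**Lemma 4.3.** In the setting of Theorem 4.1(1), let $T=\lceil c\,\alpha^{-1}\ln n\rceil$ and $M=n^{2-\Lambda+o(1)}$. For large $n$, uniformly over graphs and vertices $u$, the density $r=r_T^u$ satisfies
$$\text{(a) } r\ge\tfrac12,\qquad\text{(b) }\mathbb E_\pi r^2\le2,\qquad\text{(c) }\mathbb E_\pi[r\mathbf 1\{r>M\}]=o(\delta).$$

*Proof.* (a) Choose $c_1\in(1/2,c/2)$ and $p\in(1,2c_1)$. Let $t_1=\lceil c_1\alpha^{-1}\ln n\rceil$ and $M_1=6\sqrt{t_1}\ln n$. By Lemma 4.2, the part of $r^u_{t_1}$ supported where $r^u_{t_1}>M_1$ has mass at most $n^{(p-1)(2-4c_1/p)+o(1)}=o(1)$. The remaining part has second moment at most $M_1=n^{o(1)}$. By Fact 3.2, its variance is $o(1)$ at every time $t\ge\lfloor T/2\rfloor$. Hence $\mathbb E_\pi|r^u_t-1|=o(1)$ at these times, for all $u$. Reversibility and Cauchy–Schwarz give
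$$r_T^u(v)=\mathbb E_\pi\big[r^u_{\lfloor T/2\rfloor}r^v_{\lceil T/2\rceil}\big]\ge\big(\mathbb E_\pi\min\{r^u_{\lfloor T/2\rfloor},r^v_{\lceil T/2\rceil}\}\big)^2=1-o(1).$$

(b) This follows from Fact 3.2, since $c>1$.

(c) If $b\ge\Lambda$, then $c>\Lambda$, and Fact 3.2 gives $r\le1+n^{2-c}<M$ everywhere. Otherwise, apply Lemma 4.2 with $p=2\sqrt{c/\Lambda}>1$. The bound is $n^{(p-1)(\Lambda-4c/p)+o(1)}=n^{-(2\sqrt c-\sqrt\Lambda)^2+o(1)}$, and $2\sqrt c-\sqrt\Lambda>\sqrt b$. ∎

*Proof of Theorem 4.1(1).* By Fact 3.1, take $T$ as in Lemma 4.3. By part (a), we may apply Lemma 3.3 with $\theta=1/2$ and $\nu_w=\pi$ for $w\ne u$. Set $\tau=32\,\varepsilon_{\rm sh}(n)=o(1)$ and $M=1/\tau$. Then $\varepsilon\le3\tau$ and $1+e^\varepsilon\le4$.

By Chernoff's bound, $N=|I|$ is at least $ne^{-\varepsilon_0}/4$ except with probability $o(\delta)$. Condition on such an $I$. The list $(z_1,\dots,z_N)$ has density $\frac1N\sum_jr(z_j)$ relative to $\pi^{\otimes N}$, and $m_j=r(z_j)/\sum_ir(z_i)$. Therefore
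$$\mathbb E[(\beta S-\tau)_+\mid I]=\frac1N\,\mathbb E_{\pi^{\otimes N}}\Big(\sum_jr(z_j)(\beta\sigma_j-\tau)\Big)_+ .$$
The terms with $r(z_j)>M$ contribute $o(\delta)$, by (c).

The truncated terms $\xi_j=r(z_j)\mathbf 1\{r(z_j)\le M\}(\beta\sigma_j-\tau)$ are independent. They satisfy $|\xi_j|\le2/\tau$, $\mathbb E\xi_j\le-\tau/2$ and $\mathbb E\xi_j^2\le8$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb Ee^{\tau\xi_j/32}\le1-\tau^2/128$. Thus $\Pr[\sum_j\xi_j>0]\le e^{-N\tau^2/128}\le\delta^2$, and these terms contribute at most $2\delta^2/\tau=o(\delta)$. Lemma 3.3 completes the proof. ∎

### 4.2 Too Few Rounds

**The Funnel.** Define $\gamma>0$ by $\cosh\gamma=1+\alpha+2\alpha^2$, so that $\gamma^2=(2+o(1))\alpha$. The graph has layers $V_0,\dots,V_J$.

- For $j<J$, layer $V_j$ is an independent set of size $n_j=\lceil\alpha^{-3}e^{\gamma j}\rceil$. The index $J$ is the largest for which these layers have at most $n/2$ vertices in total.
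- The last layer $V_J$ is a clique on the remaining $n_J\ge n/2$ vertices.
- Consecutive layers are completely joined.

A report from $V_0$ drifts toward the clique. It lags behind with polynomially small probability, and it is then in a region that other reports seldom occupy. The next lemma, proved in Appendix B, quantifies this.

**Lemma 4.4.** For large $n$, the funnel has spectral gap at least $\alpha$. Fix $c>1$ and $y\in[0,1)$, and let $T=\lfloor c\,\alpha^{-1}\ln n\rfloor$ and $u\in V_0$. Then some layer $A$ satisfies
$$P^T(u,A)\ge n^{-(4c-y)^2/(16c)-o(1)},\qquad\sum_wP^T(w,A)\le n^{y-1+o(1)} .$$

*Proof of Theorem 4.1(2).* By Fact 3.1, we may assume $1<c<c^*$ and take $T$ as in Lemma 4.4. Let $b'=\min\{b,\Lambda\}$ and $y=\Lambda-b'\in[0,1)$. The exponent $(4c-y)^2/(16c)$ is strictly increasing in $c\ge1$, and equals $b'$ at $c=c^*$. Hence $a\doteq P^T(u,A)\ge n^{-b'+2\eta}$ for some constant $0<\eta<(1-\kappa)/2$.

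Let $x$ be all zeros, and let $x'$ differ by $x'_u=1$. Let $E$ be the event that some client in $A$ holds a report equal to $1$. Then
$$\Pr[\mathcal A_T(x)\in E]\le f\sum_wP^T(w,A)\le n^{(1-\kappa)/2-b'+o(1)}=o(1).$$
Passing to $x'$ raises this probability by $\beta a$ times the probability that no other client causes $E$. The increase is therefore at least $\beta a/2$. So $(\varepsilon,\delta)$-DP requires
$$\beta a/2\le(e^\varepsilon-1)\,n^{(1-\kappa)/2-b'+o(1)}+\delta .$$
Since $\delta=o(a)$ and $\beta\geq\tanh(1/2)$, this forces $e^\varepsilon-1\ge n^{2\eta-(1-\kappa)/2-o(1)}$. That fails for $\varepsilon=n^\eta\varepsilon_{\rm sh}(n)=n^{\eta-(1-\kappa)/2+o(1)}$. ∎

## 5 Rounds Needed without a Spectral Gap

**Theorem 5.1 (Amplification on Every Graph).** There is an absolute constant $C$ with the following property. Let $G$ be connected with maximum degree $\Delta$, and let $K\in[n]$ and $\delta\in(0,1/2]$. For the lazy walk, put $D=\min\{K,\Delta\}$. For the simple walk, assume that $G$ is non-bipartite and put $D=\Delta$. If
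$$T\ge CK^2D\ln^3(n/\delta)\qquad\text{and}\qquad e^{\varepsilon_0}\le\frac K{C\ln(1/\delta)},$$
then $\mathcal A_T$ is $(C\beta\,\varepsilon_{\rm sh}(K),\delta)$-DP for every $\varepsilon_0$-local randomizer.

**Theorem 5.2 (Lower Bound).** Let $n$ be large, $T\ge1$, $\varepsilon_0\ge1$ and $0<\delta\le1/n$. Put $K=\min\{n,T^{1/3}\}$ for the lazy walk, and $K=\min\{n,1+\sqrt{T/n}\}$ for the simple walk. There is a connected non-bipartite graph on which $\mathcal A_T$ with randomized response is $(\varepsilon,\delta)$-DP only if $\varepsilon=\Omega(\min\{1,\varepsilon_{\rm sh}(K)\})$. The implied constant is absolute.

These theorems give the table in Section 1. For the upper bounds there, take the largest $K$ allowed by the condition on $T$, using $\Delta\le n$. When this $K$ is too small for the second condition, the trivial bound $\varepsilon\le\varepsilon_0$ is already tight up to polylogarithmic factors.

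### 5.1 Hiding Among the Visited Clients

Suppose $u$'s report passes through $w$ early in its walk. From then on it behaves like $w$'s own report with a slight delay. If the delay cannot be detected, the two reports could have exchanged destinations.

**Building Blocks.** Three lemmas make this precise. Use the experiment of Section 3.3 with $\theta=1$ and $\nu_w=P^T(w,\cdot)$. For $w\in I$, define the likelihood ratio of an exchange,
$$\rho_w=\frac{\nu_u(X_w)\,\nu_w(X_u)}{\nu_u(X_u)\,\nu_w(X_w)} .$$

**Lemma 5.3.** For every $K'>0$, $\ \Pr[m_{j^*}>1/K']\le2\Pr\big[\sum_{w\in I}\rho_w<2K'\big]$.

*Proof.* Given $I$ and $L=(z_j)$, a bijection $\phi$ from clients to positions has posterior weight proportional to $\prod_w\nu_w(z_{\phi(w)})$. Every bijection arises exactly once by taking some $\phi$ with $\phi(u)=j^*$ and exchanging the images of $u$ and some $w\in I$, possibly $w=u$. If $\phi$ has positive weight, the exchange multiplies that weight by $\rho_w$. Hence
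$$1/m_{j^*}\ge\mathbb E\Big[\sum_{w\in I}\rho_w\ \Big|\ I,L,j^*\Big].$$
When $m_{j^*}>1/K'$, Markov's inequality shows that $\sum_w\rho_w<2K'$ with conditional probability at least $1/2$. ∎

The other two lemmas are proved in Appendix C. The first is an even-time version of a theorem of Barnes and Feige [10].

**Lemma 5.4.** For $G$, $K$ and $D$ as in Theorem 5.1, the chain $P^2$ visits $K$ distinct vertices within an expected $8K^2D$ steps, from every start.

**Lemma 5.5.** Let $s,B\ge1$ be integers, $\ell=\lceil8s\ln n\rceil$ and $t\ge B\ell$. For every vertex $w$ and every even $i\in[0,s]$:

(a) $P^t(w,\cdot)$ and $P^{t+i}(w,\cdot)$ are within total variation distance $1/4$;

(b) a vertex $v\sim P^t(w,\cdot)$ satisfies $P^{t+i}(w,v)\ge\frac14P^t(w,v)$, except with probability $2e^{-B/8}$.

*Proof of Theorem 5.1.* Let $\zeta=\delta/44$, $s=32K^2D\lceil\log_2(1/\zeta)\rceil$ and $B=\lceil8\ln(2n/\zeta)\rceil$. For large $C$ we have $T\ge s+B\ell$, so Lemma 5.5 applies to every $t\in[T-s,T]$.

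Let $(Y_t)$ be the walk of $u$'s report, so that $X_u=Y_T$. Let $t_w$ be the first even time at which it is at $w$, and let $H_w=\Pr[t_w\le s]$.

*Step 1: $w$ could have reached $u$'s destination.* Call $w$ *useful* if $t_w\le s$ and $P^T(w,Y_T)\ge\frac14P^{T-t_w}(w,Y_T)$.

By Lemma 5.4 and Markov's inequality, every block of $16K^2D$ steps of $P^2$ visits $K$ vertices with conditional probability at least $1/2$. So at least $K$ vertices have $t_w\le s$, except with probability $\zeta$. By the Markov property at $t_w$ and Lemma 5.5(b), each $w$ has probability at most $\zeta/n$ of having $t_w\le s$ without being useful. Thus there are at least $K$ useful vertices, except with probability $2\zeta$.

Put $\psi_w(v)=\Pr[w\text{ is useful}\mid Y_T=v]$. Markov's inequality now gives
$$\Pr\Big[\sum_w\psi_w(X_u)<K/2\Big]\le4\zeta .\tag2$$
Splitting according to the value of $t_w$ and using the definition of usefulness, we also have
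$$\psi_w(v)\,\nu_u(v)\le\sum_{i\le s}\Pr[t_w=i]\cdot4P^T(w,v)=4H_w\,\nu_w(v).\tag3$$

*Step 2: $u$ could have reached $w$'s destination.* If $H_w>0$, then
$$\nu_u\ge\sum_{i\le s}\Pr[t_w=i]\,P^{T-i}(w,\cdot)=H_w\nu'_w$$
for a distribution $\nu'_w$. By Lemma 5.5(a), it is within distance $1/4$ of $\nu_w$. Hence the set where $\nu_w'<\nu_w/2$ has $\nu_w$-measure at most $1/2$. If $w\in I$ and $X_w$ avoids this set, then (3) gives
$$\rho_w\ge\frac{H_w}2\cdot\frac{\nu_w(X_u)}{\nu_u(X_u)}\ge\frac{\psi_w(X_u)}8 .$$
For $w\ne u$, these events are independent of each other and of $X_u$, and each has probability at least $q/2$. Vertices with $H_w=0$ have $\psi_w=0$, and $\rho_u=1$ always. By (2) and Chernoff's bound, $\sum_{w\in I}\rho_w\ge qK/64$ except with probability $4\zeta+e^{-qK/32}\le5\zeta$. With $K'=qK/128$, Lemma 5.3 gives $\Pr[m_{j^*}>1/K']\le10\zeta$.

*Step 3: privacy.* Write $S=S_1+S_2$, where $S_1$ collects the terms with $m_j>1/K'$. Then
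$$\mathbb E|S_1|\le\mathbb E\sum_jm_j\mathbf 1\{m_j>1/K'\}=\Pr[m_{j^*}>1/K']\le10\zeta .$$
We have $|S_2|\le1$, and the squared coefficients of $S_2$ sum to at most $1/K'$. For $\tau=\beta\sqrt{2\ln(1/\zeta)/K'}$, Hoeffding's inequality therefore gives $\mathbb E(\beta S_2-\tau)_+\le\zeta$. For large $C$ we have $\tau\le1/2$. Hence $\varepsilon\le3\tau\le C\beta\,\varepsilon_{\rm sh}(K)$ and $1+e^\varepsilon\le4$. Lemma 3.3 gives $(\varepsilon,44\zeta)$-DP. ∎

### 5.2 Trapping a Report

**The Trap.** Let $8\le k\le k'\le n/4$. Take a complete bipartite graph with sides $U$ and $W$, where $|U|=k$ and $|W|=k'$. Attach a path $v_0,v_1,\dots,v_k$ with $v_0\in U$. Its other end $v_k$ lies in a clique $Z$, which contains every vertex outside $U$, $W$ and the interior of the path. Thus $|Z|\ge k'+1$.

Leaving the bipartite part takes about $k^2k'$ steps. For the simple walk, parity also separates $U$ from $W$ during this time. The next two lemmas are proved in Appendix C.

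**Lemma 5.6.** Let $T\le k^2k'/4$. For the lazy walk, assume $k'=k$ and let $A=U\cup W$. For the simple walk, assume $T$ is even and let $A=U$. Then some $u\in U$ satisfies
$$P^T(u,A)\ge\tfrac12,\qquad\sum_wP^T(w,A)\le7k.\tag4$$

**Lemma 5.7.** Let $n$ be large, $\varepsilon_0\ge1$ and $0<\delta\le1/n$. Suppose that (4) holds on some graph, for some $u$, $A$ and $k\in[n]$. If $\mathcal A_T$ with randomized response is $(\varepsilon,\delta)$-DP, then $\varepsilon\ge\frac1{340}\min\{1,\varepsilon_{\rm sh}(k)\}$.

*Proof of Theorem 5.2.* For the lazy walk, take $k=k'=\max\{8,\lceil(4T)^{1/3}\rceil\}$. For the simple walk, round $T$ up to an even number using Fact 3.1, and take $k'=\lfloor n/4\rfloor$ and $k=\max\{8,\lceil\sqrt{4T/k'}\rceil\}$.

If $k\le n/4$, then $k=O(K)$, and Lemmas 5.6 and 5.7 apply. Otherwise $K=\Omega(n)$, and we apply Lemma 5.7 to the complete graph with $A=V$ and $k=n$. ∎

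**Comparison with Previous Approach.** The analysis in [1] compares the joint law of all $n$ endpoints with the stationary one, so it must wait until every walk has mixed. The bound for general graphs in [2] contains the term $(1-\alpha)^{2T}$, which is of constant order until about $1/\alpha$ rounds. Theorem 5.1 applies at times independent of $\alpha$. For the lazy walk, constant $\varepsilon_0$ and $\delta=n^{-b}$, it gives $\varepsilon=o(1)$ after polylogarithmically many rounds on every connected graph.

## 6 Related Works

**Shuffle Model.** Amplification by shuffling was developed in [4, 5, 6, 3]. The decomposition into clones behind Lemma 3.3 is due to [3]. Differentially oblivious shuffling [14], imperfect shuffling [15] and alternating shuffling [16] relax the uniform shuffler. The first of these is also based on exchanging two reports. It requires every transposition to be hard to detect, whereas Lemma 5.3 needs only a large sum of exchange ratios.

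**Decentralized Amplification.** The closest works are [1, 2], and we know of no earlier matching bounds on the number of rounds in their model. Liew et al. [2] also analyze symmetric walks on regular graphs through the position distribution at time $T$. Cyffers and Bellet [17] and Cyffers, Bellet and Upadhyay [18] study a single walking token observed by a client, which is a different threat model. Gotfryd, Klonowski and Pająk [19] study how one mobile agent can hide its starting vertex.

**Random Walks.** Several of our tools are classical.

- The differential inequality in Lemma 4.2 is the Stroock–Varopoulos argument; see [11] for $L^p$ convergence under a spectral gap.
- Lemma 4.3(a) uses the usual passage from total variation to separation distance [8].
- The cubic bound on the time to visit $K$ vertices is due to Barnes and Feige [10].
- Entropy increments are a standard way to compare transition probabilities, as in Lemma 5.5(a); see [12].
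- The trap is a variant of the lollipop graph of Brightwell and Winkler [13].

## A Concentration Inequalities

**Fact A.1 (Chernoff).** A sum of independent $[0,1]$-valued variables with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Fact A.2 (Hoeffding).** For independent uniform signs $\sigma_j$ and $x>0$, $\ \Pr[\sum_ja_j\sigma_j>x]\le\exp(-x^2/(2\sum_ja_j^2))$. A binomial variable with $B$ trials falls $x$ or more below its mean with probability at most $e^{-2x^2/B}$.

## B Proofs for Section 4

*Proof of Lemma 4.2.* For real $t\ge0$, let $h_t=\sum_{i\ge0}e^{-t}\frac{t^i}{i!}r_i^u$, so that $\partial_th_t=-(I-P)h_t$. Let $g_t=(h_t-\ln n)_+$. The increments of $h_t$ between two vertices are at least as large in absolute value as those of $g_t$, and never of opposite sign. Hence
$$\frac d{dt}\mathbb E_\pi g_t^p=-p\,\mathcal E(h_t,g_t^{p-1})\le-p\,\mathcal E(g_t,g_t^{p-1})\le-\frac{4(p-1)}p\,\mathcal E(g_t^{p/2},g_t^{p/2}).$$
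The last step uses $(x-y)(x^{p-1}-y^{p-1})\ge\frac{4(p-1)}{p^2}(x^{p/2}-y^{p/2})^2$ for $x,y\ge0$, which is Cauchy–Schwarz applied to $\int_y^xz^{p/2-1}dz$.

Since $\mathbb E_\pi h_t=1$, the support of $g_t$ has measure at most $1/\ln n$. So ${\rm Var}_\pi(g_t^{p/2})\ge(1-1/\ln n)\,\mathbb E_\pi g_t^p$. Using Fact 3.2 and $\mathbb E_\pi g_0^p\le\pi(u)^{1-p}\le n^{2(p-1)}$, we obtain
$$\mathbb E_\pi g_t^p\le n^{2(p-1)}\exp\Big(-\frac{4(p-1)}p\Big(1-\frac1{\ln n}\Big)\alpha t\Big).$$

For an integer $t\ge1$, the term $i=t$ of the series and Stirling's formula give $r_t^u\le3\sqrt t\,h_t$. Where $r_t^u>M$, we therefore have $h_t\ge2\ln n$ and $r_t^u\le6\sqrt t\,g_t$. Thus $r_t^u\mathbf 1\{r_t^u>M\}\le M^{1-p}(6\sqrt t)^pg_t^p$. Taking expectations proves the lemma. ∎

*Proof of Lemma 4.4.* Summing the geometric series gives $\gamma J=(1-o(1))\ln n$ and $\alpha^{-3}e^{\gamma J}=o(n)$. In particular, $n_J\ge\lceil\alpha^{-3}e^{\gamma J}\rceil$. Rounding changes each size $n_j$, $j<J$, by a factor $1+O(\alpha^3)$. Let $d_j$ be the degree in layer $j$. Then $d_0=n_1$, and $d_j=n_{j-1}+n_{j+1}$ for $0<j<J$. For large $n$,
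$$n_1\ge\frac{n_0}{1-\alpha},\qquad d_j\ge\frac{2n_j}{1-\alpha}\ \ (0<j<J),\qquad d_j\le2(1+\alpha+3\alpha^2)\,n_j\ \ (0\le j\le J-2).\tag5$$

*Spectral gap.* A function supported on one layer and summing to zero is an eigenfunction with eigenvalue $0$ or $-1/d_J$. The other eigenvalues are those of the reversible chain $F$ on layers. It has $F(j,j\pm1)=n_{j\pm1}/d_j$, and its only nonzero diagonal entry is $F(J,J)=(n_J-1)/d_J$.

Let $F'$ be $F$ with the sign of this entry reversed. Conjugation by ${\rm diag}((-1)^j)$ shows that $F'$ is similar to $-F$. For $\varphi(j)=1/n_j$ we have
$$(F'\varphi)(0)=\frac1{n_1},\qquad(F'\varphi)(j)=\frac2{d_j}\ \ (0<j<J),\qquad(F'\varphi)(J)=\frac1{d_Jn_J}.$$
By (5), $F'\varphi\le(1-\alpha)\varphi$. Since $\varphi>0$ and the off-diagonal entries of $F'$ are nonnegative, its largest eigenvalue is at most $1-\alpha$. So every eigenvalue of $F$ is at least $-(1-\alpha)$.

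The matrices $F$ and $F'$ are symmetrized by the same diagonal conjugation, and they agree after row and column $J$ are deleted. By interlacing, the second eigenvalue of $F$ is at most the largest eigenvalue of this submatrix, which is at most $1-\alpha$.

*The report of $u$.* Let $\ell$ be the least integer that is at least $y\ln n/(2\gamma)$ and has the parity of $T$. Let $A=V_\ell$. Then $n_\ell/n_0=n^{y/2+o(1)}$ and ${\rm vol}(A)=n^{y+o(1)}$.

Consider a $\pm1$ path $0=j_0,\dots,j_T=\ell$ that stays in $[0,J-2]$. By (5), its probability under $F$ is
$$\prod_{t<T}\frac{n_{j_{t+1}}}{d_{j_t}}\ge\frac{n_\ell}{n_0}\,2^{-T}(1+\alpha+3\alpha^2)^{-T}=2^{-T}n^{y/2-c-o(1)} .$$
By the ballot theorem and the reflection principle, the number of such paths is at least
$$\frac1{T+1}\binom T{(T+\ell)/2}-\binom T{(T+2J-2-\ell)/2}.$$
For $x=o(T)$, Stirling's formula gives $2^{-T}\binom T{(T+x)/2}=\exp\big(-(1+o(1))\frac{x^2}{2T}+O(\ln T)\big)$. Here $T=(2c+o(1))\gamma^{-2}\ln n$, and $J=o(T)$ because $\gamma\to0$. The two terms are therefore $2^Tn^{-y^2/(16c)+o(1)}$ and $2^Tn^{-(4-y)^2/(16c)+o(1)}$, and the first dominates. Hence
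$$P^T(u,A)\ge n^{y/2-c-y^2/(16c)-o(1)}=n^{-(4c-y)^2/(16c)-o(1)} .$$

*All reports.* Write the sum as the degree-weighted inner product of $w\mapsto1/d_w$ with $P^T\mathbf 1_A$. Fact 3.2 gives
$$\sum_wP^T(w,A)\le n\,\pi(A)+(1-\alpha)^T\Big({\rm vol}(A)\sum_w\frac1{d_w}\Big)^{1/2}.$$
We have ${\rm vol}(V)=\Omega(n^2)$ and $\sum_w1/d_w\le J+2=n^{o(1)}$. The right side is at most $n^{y-1+o(1)}+n^{y/2-c+o(1)}$, which is $n^{y-1+o(1)}$ since $c>1$. ∎

## C Proofs for Section 5

*Proof of Lemma 5.4.* The chain $P^2$ is the walk on the network with conductances $d_vP^2(v,v')$, including loops. Let $R(v,v')$ denote effective resistance. We first show that the pairs with $R(v,v')\le2$ form a connected graph on $V$.

For the lazy walk, every edge of $G$ has conductance at least $1/2$. For the simple walk, the energy of a function $g$ in this network is
$$\sum_z\sum_{v\sim z}(g(v)-\bar g_z)^2,$$
where $\bar g_z$ is the average of $g$ over the neighbors of $z$. If $v$ and $v'$ have a common neighbor, the energy is at least $(g(v)-g(v'))^2/2$, so $R(v,v')\le2$. Such pairs connect $V$, because $G$ is connected and non-bipartite.

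We use the following standard identity [9]: during a commute from $v$ to $v'$ and back, the expected time spent at $w$ is $d_wR(v,v')$. Fix $w$, and choose a tree on $K$ vertices that contains $w$ and whose edges have resistance at most $2$. Starting at $w$, wait for the walk to hit in order the vertices of a tour that traverses each tree edge once in each direction. By the end it has visited $K$ vertices. Its expected time at $w$ is at most $2Kd_w$.

Let $\Gamma$ be the first time at which $K$ distinct vertices have been visited. By the Markov property at the first visit to $w$, the expected time at $w$ before $\Gamma$ is at most $2Kd_w\Pr[w\text{ is visited before }\Gamma]$. These probabilities sum to less than $K$. So $\mathbb E\Gamma\le2K^2\Delta$ for either walk.

For the lazy walk, the same bound shows that the expected time before $\Gamma$ at vertices of degree below $2K$ is at most $4K^3$. A step before $\Gamma$ from any other vertex finds a new vertex with probability at least $1/4$. There are thus at most $4K$ such steps in expectation, and $\mathbb E\Gamma\le8K^3$. ∎

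*Proof of Lemma 5.5.* Assume $i>0$, and write $\mu_j=P^j(w,\cdot)$.

(a) By reversibility, ${\rm KL}(\mu_j\Vert\pi)-{\rm KL}(\mu_{j+i/2}\Vert\pi)$ equals the relative entropy of the joint law $\mu_j(v)P^{i/2}(v,z)$ with respect to $\mu_{j+i/2}(z)P^{i/2}(z,v)$. Their $v$-marginals are $\mu_j$ and $\mu_{j+i}$. By data processing and Pinsker's inequality, the difference is at least $2\,{\rm TV}(\mu_j,\mu_{j+i})^2$.

This distance is non-increasing in $j$. Sum over the multiples $j$ of $i/2$ in $[0,\ell]$, of which there are at least $2\ell/i$, and use ${\rm KL}(\mu_0\Vert\pi)\le2\ln n$. We get
$${\rm TV}(\mu_\ell,\mu_{\ell+i})^2\le\frac{i\ln n}{2\ell}\le\frac1{16}.$$
The same bound holds at every later time.

(b) Let $O=\min\{P^\ell,P^{\ell+i}\}$ entrywise. By (a), each row of $O$ sums to at least $3/4$. Run the walk $(Y_j)$ from $w$, and split its first $B\ell$ steps into $B$ blocks. If a block leads from $z$ to $z'$, *mark* it with probability $O(z,z')/P^\ell(z,z')$. Each block is marked with probability at least $3/4$ given the past. By stochastic domination and Fact A.2, the number $N$ of marks satisfies $\Pr[N<B/2]\le e^{-B/8}$.

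For each $j\in[B]$,
$$\Pr[\text{block }j\text{ is marked},\,Y_t=v]=\big(P^{(j-1)\ell}\,O\,P^{t-j\ell}\big)(w,v)\le P^{t+i}(w,v).$$
Averaging over $j$ gives $P^{t+i}(w,v)\ge\frac12\Pr[N\ge B/2,\,Y_t=v]$. So $P^{t+i}(w,v)<\frac14P^t(w,v)$ implies $\Pr[N<B/2\mid Y_t=v]>1/2$. The set of such $v$ has probability at most $2e^{-B/8}$. ∎

*Proof of Lemma 5.6.* Start a walk from a vertex of $U$ chosen proportionally to its degree. Since the degree measure is invariant, the walk is at $v$ with probability at most $d_v/(kk')$ at every time. It therefore steps from $v_0$ to $v_1$ at most $T/(kk')$ times in expectation. After each such step, it reaches $v_k$ before $v_0$ with probability $1/k$. So it reaches $Z$ by time $T$ with probability at most $1/4$.

At time $T$, it is in the interior of the path with probability at most $2/k'\le1/4$. In all other cases it is in $A$, by parity for the simple walk. Averaging gives a vertex $u\in U$ with $P^T(u,A)\ge1/2$.

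We now bound the sum in (4). The clients in $A$ and in the interior of the path contribute at most $3k$. The clients in $Z$ have degree at least $k'$, so by reversibility they contribute
$$\sum_{v\in A}\sum_{w\in Z}\frac{d_v}{d_w}P^T(v,w)\le\frac{{\rm vol}(A)}{k'}\le3k .$$

For the simple walk, the clients in $W$ remain. By parity, a report from $W$ can end in $U$ only if it visits $Z$ and then crosses the path from $v_k$ to $v_0$. Let $\chi$ be its expected number of visits to $v_k$ by time $T$. Arrivals at $v_k$ from within $Z$ contribute at most $T/k'$. Every arrival from $v_{k-1}$ after the first follows a departure along the same edge. Hence $\chi\le T/k'+1+\chi/|Z|$, which gives $\chi\le2+k^2/2$.

Each visit to $v_k$ starts a complete crossing with probability $1/(|Z|k)$. The clients in $W$ thus contribute at most $k'\chi/(|Z|k)\le k$. ∎

*Proof of Lemma 5.7.* Let $x$ be all zeros, and let $x'$ differ by $x'_u=1$. Write $\mathbb E$ and $\mathbb E'$ for the corresponding expectations. Let $N$ count the reports equal to $1$ that end in $A$. Put
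$$z=\tfrac1{17}\min\{1,\varepsilon_{\rm sh}(k)\}\ge\frac1{17\sqrt n},\qquad\Phi=(1+z)^N .$$
Under either dataset, $N$ is a sum of independent Bernoulli variables, and only the one belonging to $u$ changes. With $a=P^T(u,A)\ge1/2$,
$$\frac{\mathbb E'\Phi}{\mathbb E\Phi}=\frac{1+(1-f)az}{1+faz}\ge1+\frac z5 .$$

A Bernoulli variable with mean $p$ contributes to $\mathbb E'\Phi^4/(\mathbb E'\Phi)^4$ the factor
$$\frac{1+p((1+z)^4-1)}{(1+pz)^4}\le1+11pz^2 .$$
Also, $\mathbb E'N\le7ke^{-\varepsilon_0}+1$, so $z^2\,\mathbb E'N\le\frac8{289}\ln(1/\delta)$. Hence $(\mathbb E'\Phi^4)^{1/4}\le\delta^{-1/12}\,\mathbb E'\Phi$.

By $(\varepsilon,\delta)$-DP, the positive part of the signed measure $\Pr'-e^\varepsilon\Pr$ has mass at most $\delta$. It is also dominated by $\Pr'$. Hölder's inequality gives
$$\mathbb E'\Phi\le e^\varepsilon\,\mathbb E\Phi+\delta^{3/4}(\mathbb E'\Phi^4)^{1/4}\le e^\varepsilon\,\mathbb E\Phi+\delta^{2/3}\,\mathbb E'\Phi .$$
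Since $\delta^{2/3}\le n^{-2/3}=o(z)$, we get $e^\varepsilon\ge(1+z/5)(1-\delta^{2/3})\ge1+z/10$ for large $n$. Therefore $\varepsilon\ge z/20$. ∎
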